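# Compressed Odd Sketches Are Asymptotically Optimal for Detecting High Similarities with a Large Gap

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Near-duplicate detection is often carried out on short sketches, after the sets themselves have been discarded. Suppose that a test on two $n$-bit sketches should accept sets at Jaccard distance at most $\delta$, and may accept sets at distance at least $C\delta$ only with probability $2^{-L}$. We determine the optimal trade-off between the overhead $n-L$ and the recall, to leading order as $C\to\infty$ and $C\delta\to0$, for $L\ge C^2$ and a sufficiently large universe. Constant recall takes overhead $(1+o(1))L\ln C/C$. With a fraction $\kappa\in(0,1)$ of this overhead, the best recall is $2^{-(1-\kappa+\kappa\ln\kappa+o(1))L/C}$. The lower bound holds for arbitrary sketches and tests, and a compressed variant of the Odd Sketch attains it.

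In the same regime, overhead $(4+o(1))L/C$ suffices if one set is available in full, so sketching both sets costs an unbounded factor. For cosine similarity in high dimension the overhead is $L/C^{1/2+o(1)}$. Finally, for small $\delta$, large $n$ and a large universe, the best worst-case mean square error at Jaccard distances up to $\delta$ lies between $3.84\,\delta^2/n$ and $4.92\,\delta^2/n$.

**Categories and Subject Descriptors**

H.2.8 [**Database Management**]: Database Applications—*Data mining*

**Keywords**

Set similarity; Odd Sketches; Locality-sensitive hashing; Lower bounds

## 1. INTRODUCTION

Many systems recognize near-duplicate documents by representing each document as a set of shingles from a universe $\Omega$. Two nonempty sets are compared by their Jaccard similarity

$$J(S_1,S_2)=\frac{|S_1\cap S_2|}{|S_1\cup S_2|},$$

and we call $1-J$ their *distance*. In a large collection, each set is replaced by a short sketch and later decisions use the sketches alone [2, 15].

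Mitzenmacher, Pagh and Pham [16] asked how much two $n$-bit sketches can reveal about $J$. Their Odd Sketch improves on minwise hashing when $J$ is near 1, and they assessed it by mean square error, precision and recall. They left open whether some other sketch does much better. We study mainly the following form of their question:

> If both sets are known only through $n$-bit sketches, what recall is possible at a given false positive rate?

We answer it to leading order for high similarities and a large gap between the pairs to accept and the pairs to reject. In this regime no sketch improves on a compressed Odd Sketch.

To be precise, a *scheme* consists of a map from sets to $\{0,1\}^n$ and a test on pairs of sketches, both depending on shared randomness. A pair of sets is *near* if its distance is at most $\delta$, and *far* if it is at least $C\delta$. Throughout, every far pair must be accepted with probability at most $2^{-L}$. The *recall* is the smallest acceptance probability of a near pair. The *overhead* is $n-L$. The *degree* is the largest number of sketch values that the test accepts together with one fixed value, on either side.

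In a collection of $N$ sets, taking $L=\log_2N$ gives each set at most one false match in expectation. A sorted list of $N$ sketches occupies $n-\log_2N+O(1)$ bits per entry, so the overhead is the storage cost per set. The degree bounds the number of probes needed to look up the matches of a sketch in a hash table. The inverse of the recall is, up to a constant, the number of tables needed.

### 1.1 Earlier Schemes and Bounds

#### 1.1.1 Minwise hashing and Odd Sketches

Under a random permutation of $\Omega$, two sets have the same minimum with probability $J$ [2]. Li and König [13] store only a few bits of each minimum. Pagh, Stöckel and Woodruff [19] proved lower bounds, up to constant factors, for estimating intersections from such summaries. The Odd Sketch [16] hashes many minima into buckets and stores the parity of each bucket, so that common minima cancel.

#### 1.1.2 Locality-sensitive hashing

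If the test is equality of sketches, a scheme is a locality-sensitive hash family. Minwise hashing then gives recall about $2^{-L/C}$, and O'Donnell, Wu and Zhou [18] proved the exponent $1/C$ optimal for Hamming distance. Probing several buckets raises the recall [14, 20]. Tight trade-offs are known when the probes may depend on the entire query [1, 4, 21], and access to the query is also known to help in experiments [5, 14]. We call a scheme *one-sided* if its test sees the second set in full.

#### 1.1.3 Distributed hypothesis testing

The corresponding problem in information theory is to test the correlation of two random strings from compressed descriptions. For one-sided compression, Shimokawa, Han and Amari [24] gave a scheme and Rahman and Wagner [23] a converse. For two-sided compression, Haim and Kochman [10] gave a scheme using Körner–Marton coding [12]. Linear codes are not always optimal [8], and even for testing independence the two-sided bounds in [22] do not meet. As far as we know, no earlier lower bound on our overhead exceeds $O(L/C)$.

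### 1.2 Our contribution

Let $\ell(\kappa)=1-\kappa+\kappa\ln\kappa$, with $\ell(0)=1$. In all lower bounds, the universe or dimension is sufficiently large in terms of the other parameters. Our main result is the following.

**THEOREM 1.** *For every $\varepsilon>0$ there are $C_0$ and $\delta_0>0$ such that the following holds whenever $C\ge C_0$, $C\delta\le\delta_0$, $L\ge C^2$ and $\kappa\in[0,1]$. If either the overhead or the base-2 logarithm of the degree of a scheme is at most $\kappa L\ln C/C$, then its recall is at most $2^{-(\ell(\kappa)-\varepsilon)L/C}$.*

No linearity or efficiency is assumed, and the two sets may be sketched by different maps. At $\kappa=0$ we recover the exponent of [18] for large $C$. The whole curve is tight.

**THEOREM 2.** *For every $\varepsilon>0$ there is $C_0$ such that the following holds whenever $C\ge C_0$, $C\delta\le1$, $L\ge C^2$ and $\kappa\in[0,1]$. A compressed Odd Sketch has recall at least $2^{-(\ell(\kappa)+\varepsilon)L/C}$, while both its overhead and the base-2 logarithm of its degree are at most $(\kappa+\varepsilon)L\ln C/C$. For $\kappa=1$ the recall can be made at least $1-\varepsilon$.*

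No argument that also applies to one-sided schemes can prove Theorem 1.

**THEOREM 3.** *For every $\varepsilon>0$, all sufficiently large $C$, $C\delta\le1$ and $L\ge C^2$, there is a one-sided scheme with recall at least $1-\varepsilon$ and overhead at most $(4+\varepsilon)L/C$.*

Theorems 2 and 3 apply the known coding methods of [10, 12] and [24] to Odd Sketches. The new work is in the lower bounds. Our method also shows that cosine similarity has no equally good sketch.

**THEOREM 4.** *Consider unit vectors with distance $1-\langle x,y\rangle$. For sufficiently large $C$, $C\delta\le1/2$ and $L\ge C^2$, the least overhead of a scheme with recall at least $1/2$ lies between $L/(12\sqrt C)$ and $L\ln C/\sqrt C$.*

For mean square error we come within a factor 1.29 of the optimum.

**THEOREM 5.** *For sufficiently small $\delta$ and sufficiently large $n$, the smallest mean square error for $J$ that two $n$-bit sketches can guarantee on all pairs at distance at most $\delta$ lies between $3.84\,\delta^2/n$ and $4.92\,\delta^2/n$.*

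To prove Theorem 1, we turn one set of a near pair into the other by random changes. Each sketch predicts the elements of a noisy copy of an intermediate set. Rejecting far pairs requires strong predictions, and small overhead forces the predictions of the two sketches to agree almost everywhere. Yet they tend to disagree on the elements that actually change. So the second sketch locates these changes within roughly a $1/C$ fraction of the relevant elements, which costs about $\log_2C$ bits for each.

## 2. COMPRESSED ODD SKETCHES

### 2.1 Construction

We modify the sketch of [16] in three ways. The number of minima is Poisson distributed, each minimum is first reduced to one bit, and the bucket parities are multiplied by a random binary matrix. All random choices are shared between the sets.

---

**Algorithm 1** Compressed Odd Sketch$(S,\alpha,m,n)$

1. Set $u\leftarrow[0]^m$ and draw $k$ from the Poisson distribution with mean $\alpha m$.
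2. For $i=1,\dots,k$, pick a random permutation $\pi_i$ of $\Omega$, a random function $b_i:\Omega\to\{0,1\}$ and a random bucket $c_i\in[m]$. Set $u_{c_i}\leftarrow u_{c_i}\oplus b_i(\min\pi_i(S))$.
3. Pick a uniformly random $n\times m$ matrix $\mathsf H$ over $\mathbb F_2$ and return $\mathsf Hu$.

---

Let $u,u'$ be the parity vectors of two sets, and let $Z=u\oplus u'$.

**LEMMA 1.** *The bits of $Z$ are independent, and each equals 1 with probability $p=(1-e^{-\alpha(1-J)})/2$.*

PROOF. An iteration treats the two sets differently with probability $(1-J)/2$. The numbers of such iterations in the buckets are therefore independent Poisson variables with mean $\alpha(1-J)/2$. A Poisson variable with mean $x$ is odd with probability $(1-e^{-2x})/2$. $\square$

The exclusive-or of the two sketches is $\mathsf HZ$. The test accepts if this equals $\mathsf He$ for some vector $e$ of weight at most a threshold $w$. If there are $V$ such vectors, the degree is at most $V$.

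Lemma 1 uses only that two minima agree with probability $J$. Theorem 2 thus extends to every similarity that is a collision probability, including weighted Jaccard similarity [11].

### 2.2 Analysis

Here and in Section 2.3, $\gamma>0$ is a small constant depending on $\varepsilon$, and $o(1)$ refers to $C\to\infty$. Put $\eta=1/\ln C$ and $\alpha=2\eta/(C\delta)$. By Lemma 1,

$$p\le\eta/C\ \text{ for near pairs},\qquad \eta(1-\eta)\le p\le1/2\ \text{ for far pairs}.$$

PROOF OF THEOREM 2. Allow $\kappa\in[0,1+\gamma]$, and set

$$m=\lceil(1+\gamma)L\ln2/\eta\rceil,\quad \mu=m\eta/C,\quad w=\lfloor\kappa\mu\rfloor,\quad n=\lceil L+\log_2V\rceil+1.$$

The usual bound on a Hamming ball gives $\ln V\le\kappa\mu\ln\frac{em}{\kappa\mu}=(\kappa+o(1))\mu\ln C$. This bounds the overhead and the degree as required.

For a far pair, each value of $Z$ has probability at most $(1-p)^m$. Hence $\mathbf{Pr}[|Z|\le w]\le Ve^{-m\eta(1-\eta)}\le2^{-L-1}$ for large $C$. If $|Z|>w$, the test accepts with probability at most $V2^{-n}\le2^{-L-1}$ over the choice of $\mathsf H$.

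A near pair is accepted whenever $|Z|\le w$, and this is least likely when $p=\eta/C$. For $\kappa\le1$, the standard binomial estimate gives

$$\mathbf{Pr}[|Z|=w]\ge\frac{e^{-mD(w/m\,\|\,\eta/C)}}{m+1}=e^{-(\ell(\kappa)+o(1))\mu},$$

where $D$ is relative entropy. We used $L\ge C^2$ to get $\ln m=o(\mu)$. For the last claim take $\kappa=1+\gamma$. Chebyshev's inequality then gives recall at least $1-1/(\gamma^2\mu)=1-o(1)$. $\square$

### 2.3 When one set is available

PROOF OF THEOREM 3. Take $\gamma$ rational. Choose $m$ so that $r=m(1-\gamma)/2$ is an integer and $m\eta\gamma^2/2=(1+\gamma+o(1))L\ln2$. Put $w=(1+\gamma)\gamma m\eta/C$.

Draw $\lceil m2^m/\binom mr\rceil$ independent uniform words in $\{0,1\}^m$, each with a random $n$-bit label. The sketch is the label of the first word $c$ at Hamming distance exactly $r$ from $u$. With probability at most $e^{-m}$ there is none, and we use a fresh random label. The test accepts if a word within distance $r+w$ of $u'$ carries the label.

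The vector $c\oplus u$ is independent of $Z$. So $Y=|c\oplus u'|-r$ is the sum of $m-r$ bits of $Z$ minus the sum of the other $r$. It has mean $\gamma mp$ and variance at most $mp$. For a near pair, Chebyshev's inequality gives $Y\le w$ with probability $1-o(1)$. For a far pair,

$$\mathbf{Pr}[Y\le w]\le e^{\gamma w}\mathbf Ee^{-\gamma Y}\le e^{\gamma w-mp(1-\cosh\gamma+\gamma\sinh\gamma)}\le e^{\gamma w-mp\gamma^2/2}\le2^{-L-1}.$$

The expected number of words within distance $r+w$ of $u'$ is at most

$$V'=(m+1)^2\Big(\frac{1+\gamma}{1-\gamma}\Big)^w=2^{(4+O(\gamma)+o(1))L/C}.$$

With $n=\lceil L+\log_2V'\rceil+1$, a word other than $c$ causes acceptance with probability at most $2^{-L-1}$. $\square$

## 3. LOWER BOUNDS FOR DETECTION

### 3.1 Tests on the hypercube

Let $(X_u)_{u\ge0}$ be the stationary walk on $\{0,1\}^U$ in which each coordinate flips at rate 1. Its increment over time $u$ is distributed as a vector $N_u$ of independent bits with mean $(1-e^{-2u})/2$. Let $X_\infty$ be uniform and independent of $X_0$. We write $y^z$ for $y$ with coordinate $z$ flipped.

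A *hypercube test* consists of maps $f,g:\{0,1\}^U\to\{0,1\}^n$, which may use independent private randomness, and a set $\mathcal R$ of accepted pairs. Put

$$p(u)=\mathbf{Pr}[(f(X_0),g(X_u))\in\mathcal R].$$

Fix times $0<t<T$, which will model near and far pairs. Let $A=f(X_0)$ and $B=g(X_t)$. Let $Q$ be the joint law of $A$, $B$ and the walk on $[0,t]$, conditioned on $(A,B)\in\mathcal R$. We first remove the shared randomness.

**LEMMA 2.** *Suppose a random hypercube test has $\mathbf E\,p(t)\ge2^{-\beta-1}$ and $\mathbf E[p(T)+p(\infty)]\le2^{2-L}$. Then some outcome has $p(t)\ge2^{-\beta-2}$ and $p(T)\le2^{\beta+4-L}$, and its conditional entropies $H_Q(A|B)$ and $H_Q(B|A)$ are at most $n-L+3\beta+8$ bits. They are also at most the logarithm of the degree.*

PROOF. By averaging, some outcome satisfies

$$p(t)\ge2^{-\beta-2}+2^{L-\beta-4}\big(p(T)+p(\infty)\big).$$

Since $p(t)\le1$, both $p(T)$ and $p(\infty)$ are at most $2^{\beta+4-L}$.

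The law of $(A,B)$ under $Q$ is supported on $\mathcal R$. Its relative entropy from the product of the unconditioned marginals is thus at least $\log_2(1/p(\infty))$. Conditioning raises each marginal probability by a factor at most $2^{\beta+2}$, so $I_Q(A;B)\ge L-3\beta-8$. Subtract this from $H_Q(A),H_Q(B)\le n$. The bound by the degree is immediate. $\square$

In Sections 3.2–3.4 we fix a test, use natural logarithms and take expectations under $Q$. We assume

$$p(t)=e^{-\beta_0},\qquad p(T)\le e^{-L_0},\qquad H_Q(A|B),\,H_Q(B|A)\le h.$$

### 3.2 The sketches make similar predictions

Fix $v\in[0,t]$, and let $W_s=X_v\oplus N_s$ with independent noise. For $M$ equal to $A$, $B$ or the pair $AB$, define

$$q_s^M(m,y)=2^U\,Q(M=m,\ W_s=y).$$

We discard values $m$ of probability zero. An integral without limits means a sum over $m$ and an average over $y$. We have $\partial_sq_s^M(m,y)=\sum_z[q_s^M(m,y^z)-q_s^M(m,y)]$.

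For $s>0$, the prediction of $M$ about coordinate $z$ is described by

$$\lambda_z^M(m,y)=\frac12\ln\frac{q_s^M(m,y)}{q_s^M(m,y^z)},\qquad \xi_z^M=\tanh\lambda_z^M.$$

Inside expectations these are evaluated at $(M,W_s)$. Flipping one bit of the noise changes its probability by a factor at most $\coth s$, so $2|\lambda_z^M|\le\ln\coth s$.

Call a function $F(m,y)$ *odd* if it changes sign under $y\mapsto y^z$. Pairing $y$ with $y^z$ shows that, for odd $F$ and any function $\phi$,

$$\mathbf E\,\phi(F)=\mathbf E\Big[\tfrac{1+\xi_z^M}{2}\,\phi(F)+\tfrac{1-\xi_z^M}{2}\,\phi(-F)\Big].\tag{1}$$

Put $\mathcal H_M(s)=-\int q_s^M\ln q_s^M$ and $\Phi(\xi)=2\xi\operatorname{artanh}\xi$. We measure the strength of the predictions in two ways, using (1) for the last equality in each line:

$$\sigma_M=\partial_s\mathcal H_M=\sum_z\mathbf E[2\lambda_z^M]=\sum_z\mathbf E\,\Phi(\xi_z^M),\tag{2}$$

$$\mathcal E_M=\sum_z\mathbf E\big[1-e^{-\lambda_z^M}\big]=\sum_z\mathbf E\Big[1-\sqrt{1-(\xi_z^M)^2}\Big].$$

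Write $\sigma(v,s)=(\sigma_A+\sigma_B)/2$ and $\mathcal E(v,s)=(\mathcal E_A+\mathcal E_B)/2$. The ratio of the final integrands above is $2\lambda\coth(\lambda/2)\le4+2|\lambda|$. Hence

$$\sigma\le(4+2\max|\lambda|)\,\mathcal E\le(4+\ln\coth s)\,\mathcal E.\tag{3}$$

**LEMMA 3.** *For every $v$ we have $\sigma_{AB}\ge\max(\sigma_A,\sigma_B)$, and*

$$\int_0^\infty\sum_z\mathbf E(\xi_z^A-\xi_z^B)^2\,ds\le2h.$$

PROOF. Fix $z$ and consider the density $\frac12[q_s^{AB}(a,b,y)+q_s^{AB}(a,b,y^z)]$. Functions invariant under $y\mapsto y^z$ have the same expectation under it as under $q_s^{AB}$. Under this density, $\xi_z^B$ is the conditional mean of $\xi_z^{AB}$ given $(b,y)$. Since $\Phi(\xi)-2\xi^2$ is convex, Jensen's inequality gives

$$\sigma_{AB}-\sigma_B\ge2\sum_z\mathbf E(\xi_z^{AB}-\xi_z^B)^2.$$

The left side is the derivative of $\mathcal H_{AB}-\mathcal H_B=H_Q(A|B,W_s)$. This entropy lies in $[0,h]$, so the integral of the left side is at most $h$. Add the same bound with $A$ and $B$ exchanged, and use $(x-y)^2\le2x^2+2y^2$. $\square$

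### 3.3 Rejecting far pairs

**LEMMA 4.** *For every $v$ and $0<s\le(T-t)/2$,*

$$L_0\le3\beta_0+\int_0^s\sigma(v,s')\,ds'+T\,\mathcal E(v,s).$$

PROOF. Let $f_u(a,y)=\mathbf{Pr}[f(y\oplus N_u)=a]$, and define $g_u$ likewise. By the Markov property and reversibility,

$$q_0^{AB}(a,b,y)=e^{\beta_0}\,1_{\mathcal R}(a,b)\,f_v(a,y)\,g_{t-v}(b,y).\tag{4}$$

Summing over one sketch and adding noise gives $q_u^A\le e^{\beta_0}f_{v+u}$ and $q_u^B\le e^{\beta_0}g_{t-v+u}$ for all $u\ge0$.

Put $r=(T-t)/2$ and $\pi(a,b,y)=f_{v+r}(a,y)\,g_{t-v+r}(b,y)$. The two times add up to $T$, so the probability density $\pi$ gives $\mathcal R$ mass $p(T)$. Since $q_s^{AB}$ is supported on $\mathcal R$, Jensen's inequality yields

$$L_0\le\int q_s^{AB}\ln\frac{q_s^{AB}}{\pi}\le2\beta_0-\mathcal H_{AB}(s)-\int q_s^A\ln q_r^A-\int q_s^B\ln q_r^B.\tag{5}$$

For $M\in\{A,B\}$ and $u\ge s$, with the argument $m$ suppressed,

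$$-\partial_u\int q_s^M\ln q_u^M=\sum_z\int q_s^M(y)\Big(1-\frac{q_u^M(y^z)}{q_u^M(y)}\Big)\le\sum_z\int\Big(q_s^M(y)-\sqrt{q_s^M(y)\,q_s^M(y^z)}\Big).$$

Here we paired $y$ with $y^z$ and compared arithmetic and geometric means, as in Donsker and Varadhan [6]. The right side is $\mathcal E_M$ at time $s$. Integrating over $u\in[s,r]$ and substituting in (5) gives

$$L_0\le2\beta_0+I(s)+T\,\mathcal E(v,s),\qquad\text{where } I=\mathcal H_A+\mathcal H_B-\mathcal H_{AB}.$$

By (4), $I(0)=\beta_0-D(q_0^A\|f_v)-D(q_0^B\|g_{t-v})\le\beta_0$. By Lemma 3, $I'=\sigma_A+\sigma_B-\sigma_{AB}\le\sigma$. $\square$

Auxiliary variables that make two messages conditionally independent, as $y$ does under $\pi$, are a known device [9, 23, 25].

### 3.4 Accepting near pairs

Let $\Gamma_v(a,b,x,z)$ be bounded, measurable in $v$, and odd under $x\mapsto x^z$. Define

$$j(\Gamma)=\mathbf E\sum_{(v,z)}\Gamma_v(A,B,X_{v-},z),\qquad \langle\phi(\Gamma)\rangle=\mathbf E\int_0^t\sum_z\phi\big(\Gamma_v(A,B,X_v,z)\big)\,dv.$$

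The first sum runs over the times and coordinates of the flips in $[0,t]$. Note that $j$ is linear.

**LEMMA 5.** *Both $j(\Gamma)$ and $-j(\Gamma)$ are at most $\langle e^\Gamma-1\rangle+\beta_0+h$. The term $h$ can be omitted from the first bound if $\Gamma$ does not depend on $b$, and from the second if $\Gamma$ does not depend on $a$.*

PROOF. For fixed $a,b$ let

$$Z_{ab}=\exp\Big(\sum_{(v,z)}\Gamma_v(a,b,X_{v-},z)-\int_0^t\sum_z\big(e^{\Gamma_v(a,b,X_v,z)}-1\big)\,dv\Big).$$

This is the likelihood ratio of the walk with flip rates $e^\Gamma$ to the original walk. Before conditioning on acceptance, it has mean 1 given $X_0$, and $A$ is independent of the walk given $X_0$. So $\sum_bQ(b|A)Z_{Ab}$ has mean 1 before conditioning, where $Q(\cdot|a)$ is any distribution if $Q(A=a)=0$.

Conditioning multiplies probabilities by at most $e^{\beta_0}$, whence $\mathbf E[Q(B|A)Z_{AB}]\le e^{\beta_0}$. Jensen's inequality gives $\mathbf E\ln Z_{AB}\le\beta_0+H_Q(B|A)$, which implies the first bound. If $\Gamma$ does not depend on $b$, no mixture over $b$ is needed.

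For the second bound, reverse time and exchange $A$ and $B$. The sum over flips changes sign because $\Gamma$ is odd, and the integral is unchanged. $\square$

Fix $0<\tau\le(T-t)/2$, and set

$$K=\frac1\tau\int_0^\tau\!\!\int_0^t\mathcal E(v,s)\,dv\,ds.$$

For a general sketch, $K$ plays the role that the expected number $\mu$ of differing buckets played in Section 2.2. Averaging Lemma 4 over $v$ and $s$ gives

$$L_0\le3\beta_0+\frac Tt\,K+\frac1t\int_0^\tau\!\!\int_0^t\sigma(v,s)\,dv\,ds.\tag{6}$$

The next lemma bounds $K$ from above. It is the source of the factor $\ln C$.

**LEMMA 6.** *For every $s>0$ we have $\int_0^t\mathcal E(v,s)\,dv\le\beta_0+h$. For all $\theta,\nu>0$,*

$$(1-e^{-\theta})K\le\beta_0+\frac{\beta_0+h}{2\nu}+\frac\nu2\,e^{(2\nu+4)\theta}\,\frac{ht}{\tau}.\tag{7}$$

*If always $|\lambda_z^A|,|\lambda_z^B|\le\theta$, the factor $1-e^{-\theta}$ can be replaced by 1.*

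PROOF. Fix $s$ and a value $\zeta$ of $N_s$. The function $\lambda_z^A(a,x\oplus\zeta)$, defined with the parameters $(v,s)$ and set to 0 for discarded $a$, is bounded and odd. We apply Lemma 5 to functions of this kind and then average over $\zeta$. This turns $X_v\oplus\zeta$ into $W_s$.

Adding the two bounds for $\Gamma=-\lambda^A$ gives $\int_0^t\mathcal E_A\,dv\le\beta_0+h$. The same holds for $B$, which proves the first claim.

Let $F^A$ and $F^B$ be $\lambda^A$ and $\lambda^B$ truncated to $[-\theta,\theta]$, and let $\Delta=F^A-F^B$. The first bound for $-F^A$ and the second for $-F^B$ give

$$\langle1-e^{-F^A}\rangle+\langle1-e^{-F^B}\rangle\le2\beta_0+j(\Delta).\tag{8}$$

The average of the first bound for $\nu\Delta$ and the second for $-\nu\Delta$ is

$$\nu\,j(\Delta)\le\beta_0+h+\langle\cosh(\nu\Delta)-1\rangle.\tag{9}$$

Consider the left side of (8). By (1), $\mathbf E[1-e^{-F}]=\mathbf E[1-\cosh F+\xi\sinh F]$. We claim that

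$$1-\cosh F+\xi\sinh F\ge(1-e^{-\theta})\big(1-\sqrt{1-\xi^2}\big).$$

Where there is no truncation, the left side equals $1-\sqrt{1-\xi^2}$. For $|\xi|\in[\tanh\theta,1]$, the left side is affine in $|\xi|$, the right side is convex, and the inequality holds at both endpoints. This proves the claim. Averaged over $\zeta$ and $s\in(0,\tau)$, the left side of (8) is therefore at least $2(1-e^{-\theta})K$. It equals $2K$ if truncation never occurs.

For the right side of (9), note that $|\Delta|\le2\theta$. As a function of $\xi$, the truncated value $F$ has Lipschitz constant $\cosh^2\theta\le e^{2\theta}$. Since $\cosh x-1\le x^2e^{|x|}/2$,

$$\cosh(\nu\Delta)-1\le\frac{\nu^2}{2}\,e^{(2\nu+4)\theta}\,(\xi^A-\xi^B)^2.$$

By Lemma 3, the average of $\langle\cosh(\nu\Delta)-1\rangle$ is at most $\nu^2e^{(2\nu+4)\theta}ht/\tau$. Substituting in (8) and (9) gives (7). $\square$

### 3.5 Jaccard similarity

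PROOF OF THEOREM 1. Set $\delta_0=T=\min(\varepsilon/6,1/4)$ and $t=(1-2T)T/C$. Let $U'=\lceil2tU/\delta\rceil$, which is at least $U$ because $C\delta\le T$. Represent $x\in\{0,1\}^U$ by the set of the pairs $(i,x_i)$ together with $U'-U$ fixed elements. Strings at Hamming distance $d$ then give sets with

$$1-J=\frac{2d}{U'+d}.\tag{10}$$

If $d\le tU$, the sets are near. If $d\ge(T-T^2)U$ and $U$ is large, they are far, because $(1-T)(1-C\delta/2)>1-2T$. Now $u-u^2<(1-e^{-2u})/2<u$ for $u>0$. So for large $U$, the pair $(X_0,X_t)$ is near with probability at least $1/2$, and each of $(X_0,X_T)$ and $(X_0,X_\infty)$ is far with probability at least $1-2^{-L}$. A scheme with recall $2^{-\beta}$ thus satisfies the hypothesis of Lemma 2.

We may assume $\beta\le L/C$, as otherwise there is nothing to prove. Since $\ell(\kappa)=\sup_{\theta>0}(1-e^{-\theta}-\theta\kappa)$ is continuous on $[0,1]$, we can choose $\theta$ from a finite set depending only on $\varepsilon$ so that

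$$1-e^{-\theta}-\theta\kappa\ge\ell(\kappa)-\varepsilon/3.$$

Write $\Lambda=\ln C$. Asymptotic notation refers to $C\to\infty$ with $\varepsilon$ fixed. Our inequalities are homogeneous, so we may now measure $\beta_0$, $L_0$, $h$ and $K$ in bits. Using $L\ge C^2$, Lemma 2 gives

$$\beta_0\le\beta+o(L/C),\qquad L_0=(1-o(1))L,\qquad h\le(\kappa+o(1))\Lambda L/C.$$

Choose $\tau=\Lambda^{-2}$. By (3) and the first claim of Lemma 6, the last term of (6) is at most

$$\frac{\beta_0+h}{t}\int_0^\tau(4+\ln\coth s)\,ds=O(\Lambda L)\cdot O(\Lambda^{-2}\ln\Lambda)=o(L).$$

Therefore $K\ge(1-2T-o(1))L/C$.

Next choose $\nu$ so that $2\nu\theta=\Lambda-5\ln\Lambda$. The second term on the right of (7) is at most $(\theta\kappa+o(1))L/C$. Since $e^{2\nu\theta}t/\tau=O(\Lambda^{-3})$, the third is $O(h/\Lambda^2)=o(L/C)$. It follows that

$$\beta\ge\big[(1-2T)(1-e^{-\theta})-\theta\kappa-o(1)\big]\frac LC\ge(\ell(\kappa)-\varepsilon)\frac LC$$

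for large $C$. $\square$

### 3.6 Cosine similarity

Real vectors can be moved in arbitrarily small steps. This lets us make every single prediction weak and take a much larger $\nu$ in (7).

PROOF OF THEOREM 4. A random hyperplane separates two unit vectors with probability proportional to their angle [3]. By convexity of arcsine, the angles at the two thresholds have ratio at least $\sqrt C$. Theorem 2, applied to this hash family with gap $\sqrt C$, gives overhead at most $(1/2+o(1))L\ln C/\sqrt C$.

For the lower bound, take $T=1$, $t=1/(3C)$ and $U=dk$. Divide $x$ into $d$ blocks of length $k$. Let $y_i$ be $k^{-1/2}$ times the sum of the signs $(-1)^{x_z}$ in block $i$, plus private Laplace noise of scale $k^{-1/4}$, as in differential privacy [7]. Define $R\ge0$ by $R^2+1=0.8/(C\delta)$. Let $f$ and $g$ sketch the unit vector in direction $(R\sqrt d,y_1,\dots,y_d)$.

As $d\to\infty$, the distance between the vectors obtained from $X_0$ and $X_u$ converges in probability to

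$$\frac{1-e^{-2u}+2k^{-1/2}}{R^2+1+2k^{-1/2}}.$$

For large $k$ this is below $\delta$ at $u=t$, and above $C\delta$ at $u=T$ and $u=\infty$. For large $d$, Lemma 2 therefore applies with $\beta=1$. In bits, it gives $\beta_0\le3$, $L_0=L-5$ and $h\le n-L+11$.

One flip moves one $y_i$ by $2k^{-1/2}$, so it changes the probability of any sketch by a factor at most $\exp(2k^{-1/4})$. Such ratio bounds are preserved by sums and by adding noise. By (4), all $|\lambda_z^M|$ are thus at most $\theta=2k^{-1/4}$.

Take $\tau=1/4$, $\nu=\sqrt C$, and $k$ so large that $e^{(2\nu+4)\theta}\le3/2$. Lemma 6 gives $K\le\frac32(\beta_0+h/\sqrt C)$, and (3) gives $\sigma\le5\mathcal E$. By (6),

$$L_0\le3\beta_0+(T+5\tau)K/t\le14C\beta_0+11\sqrt C\,h.$$

Since $L\ge C^2$, we obtain $n-L\ge L/(12\sqrt C)$ for large $C$. $\square$

## 4. ACCURACY OF ESTIMATION

We now turn to mean square error. For random binary strings, the one-sided protocol of Hadar, Liu, Polyanskiy and Shayevitz [9] has relative variance approaching $2/(n\ln2)$ at high correlation. We show that with two sketches the numerator is at least $8/3$. The step from entropy growth to variance is in the spirit of thermodynamic uncertainty relations (see [17]). The factor $4/3$ comes from applying it at both ends of the walk.

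### 4.1 Variance bound

**LEMMA 7.** *Let $\psi(x,y)$ be a real function of $(f(x),g(y))$, where $f$ and $g$ are deterministic $n$-bit maps. For the unconditioned walk put $\varphi(t)=\mathbf E\,\psi(X_0,X_t)$. Then*

$$\mathbf{Var}[\psi(X_0,X_t)]\ge\frac83\cdot\frac{(t\varphi'(t))^2}{n\ln2}.$$

PROOF. For a function $\chi(x,y)$ and $0\le u\le v\le t$, let $\chi_{u,v}(x,y)=\mathbf E\,\chi(x\oplus N_u,\,y\oplus N'_{t-v})$, with independent noises. Evaluated at $(X_u,X_v)$, this is the conditional expectation of $\chi(X_0,X_t)$ given the walk on $[u,v]$.

Let $D_z^1$ and $D_z^2$ denote the change caused by flipping coordinate $z$ in the first and second argument. They commute with this smoothing. The variance formula for jump martingales gives

$$\partial_v\mathbf E\chi_{u,v}^2=\sum_z\mathbf E(D_z^2\chi_{u,v})^2,\qquad-\partial_u\mathbf E\chi_{u,v}^2=\sum_z\mathbf E(D_z^1\chi_{u,v})^2.\tag{11}$$

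Define

$$R(u,v)=\sum_{z,z'}\mathbf E(D_{z'}^1D_z^2\psi_{u,v})^2,\quad d_z(x)=-\tfrac12D_z^1D_z^2\psi_{v,v}(x,x),\quad G(v)=\sum_z\mathbf E\,d_z(X_v)^2.$$

The value $d_z(x)$ is the average of $D_z^2\psi_{v,v}$ at $(x,x)$ and $(x^z,x^z)$. Hence $\sum_z\mathbf E\,d_z=\varphi'(t)$ and $G(v)\le\sum_z\mathbf E(D_z^2\psi_{v,v})^2$. Applying (11) to $\psi$ and then to each $D_z^2\psi$ gives

$$\mathbf{Var}[\psi]\ge\int_0^tG(v)\,dv+\iint_{u\le v}R(u,v)\,du\,dv.\tag{12}$$

*Entropy growth.* Condition on $X_v\in\{x,x^z\}$. The statistic $D_z^2\psi_{0,v}(X_0,x)$ is a function of $A=f(X_0)$. Its means in the two cases differ by $2d$, where $d=d_z(x)$. Let $e$ be the average of its two variances.

Let $\xi$ be the conditional mean, given $A$, of the sign that tells which case holds. The statistic has variance $d^2+e$ and covariance $d$ with $\xi$. Hence $\mathbf E\xi^2\ge d^2/(d^2+e)$, reading $0/0$ as 0. Comparing power series gives $\Phi(\xi)\ge2\xi^2/(1-\xi^2/3)$, which is convex and increasing in $\xi^2$. Thus

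$$\mathbf E\,\Phi(\xi)\ge\frac{2d^2}{e+2d^2/3}.$$

Average over $x$ and sum over $z$. By the computation in (2), the left side becomes $\partial_vH(A|X_v)$. By (11), the total of $e$ is $V_A(v)=\int_0^vR(u,v)\,du$. Cauchy–Schwarz therefore gives

$$\partial_vH(A|X_v)\ge\frac{2\varphi'(t)^2}{V_A(v)+\frac23G(v)}.$$

The left side integrates to at most $n\ln2$. By Cauchy–Schwarz again,

$$n\ln2\int_0^t\Big(1-\frac vt\Big)\Big(V_A+\frac23G\Big)dv\ge2\varphi'(t)^2\Big(\int_0^t\sqrt{1-v/t}\,dv\Big)^2=\frac89(t\varphi'(t))^2.$$

The definition of $d_z$ is symmetric in the two arguments. Adding the time-reversed inequality for $g(X_t)$ yields

$$n\ln2\,\Big[\iint_{u\le v}\Big(1-\frac{v-u}{t}\Big)R\,du\,dv+\frac23\int_0^tG\,dv\Big]\ge\frac{16}9(t\varphi'(t))^2.\tag{13}$$

*Combining the two ends.* By Jensen's inequality, $R(u,v)$ does not decrease when the interval $[u,v]$ grows. Substitute $u=trc$ and $t-v=tr(1-c)$, with $r,c\in[0,1]$. The weight in (13) becomes $r$, the Jacobian is $t^2r$, and $R$ is nonincreasing in $r$. Since $\int_0^1(r-\frac23)r\,dr=0$, we get $\int_0^1(r-\frac23)Rr\,dr\le0$. By (12), the bracket in (13) is then at most $\frac23\mathbf{Var}[\psi]$. $\square$

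### 4.2 Mean square error

PROOF OF THEOREM 5. Suppose a scheme guarantees error $V\delta^2$, where we may assume $V\le4/n$. Use (10) with $U'=2U$, and let $\psi$ be the estimate of $1-J$, truncated to $[0,1]$. Fix a small constant $\gamma>0$.

As $U\to\infty$, the distance of the sets given by $(X_0,X_t)$ concentrates, uniformly for $t\in[(1-\gamma)\delta,\delta]$, around

$$\rho(t)=\frac{2(1-e^{-2t})}{5-e^{-2t}}.$$

Here $\rho(t)<t$ and $\rho'(t)=1-O(t)$. For large $U$ we thus have $\mathbf E(\psi-\rho(t))^2\le(V+\gamma/n)\delta^2$ on this interval, with the shared randomness included in the expectation.

At both endpoints, $\mathbf E\psi$ is within $O(\delta/\sqrt n)$ of $\rho$. So at some $t$ in the interval its derivative is at least $1-O(\delta)-O(1/(\gamma\sqrt n))$. Apply Lemma 7 at this $t$ to each outcome of the shared randomness. Averaging and Jensen's inequality give

$$nV+\gamma\ge\frac{8}{3\ln2}(1-\gamma)^2\Big(1-O(\delta)-O\big(1/(\gamma\sqrt n)\big)\Big)^2.$$

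Since $8/(3\ln2)>3.847$, the lower bound follows.

For the upper bound, use Algorithm 1 with $\alpha=1/(2\delta)$ and $m=\lfloor n/0.7155\rfloor$. By Lemma 1, $p\le p^*=(1-e^{-1/2})/2$, whose binary entropy is below $0.7154$ bits. A Chernoff bound and a union bound show that, except with probability $e^{-\Omega(n)}$, the vector $Z$ is the unique lightest one with image $\mathsf HZ$. Decode it in this way and estimate $1-J$ by

$$-\frac1\alpha\ln\big(1-2\min(|Z|/m,\,p^*)\big),$$

a truncated form of the estimator in [16]. This function of $|Z|/m$ takes values in $[0,\delta]$, is exact at $p$, and has Lipschitz constant $4\sqrt e\,\delta$. Its mean square error is at most

$$\frac{16e\,\delta^2p^*(1-p^*)}{m}+\delta^2e^{-\Omega(n)}=\frac{4(e-1)\delta^2}{m}+\delta^2e^{-\Omega(n)}\le\frac{4.92\,\delta^2}{n}$$

for large $n$. $\square$

## 5. CONCLUSION

We determined how sketch size trades against recall when both sets are sketched, to leading order for high similarity, a large gap $C$ and a false positive rate of at most $2^{-C^2}$. A compressed Odd Sketch attains the whole trade-off. At constant recall, sketching the second set raises the overhead by a factor of order at least $\ln C$, and cosine similarity is polynomially more expensive than Jaccard similarity.

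The exact trade-off for a fixed $C$ remains open. So do the factor $\ln C$ in Theorem 4 and the constant in Theorem 5. Our results are asymptotic and our decoders use exhaustive search, so fast implementations at practical sketch sizes need further work.
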